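# Why Goals? All Tractable Coherent Agents Are Goal-Directed if and only if Circuit Satisfiability Is Exponentially Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Governatori, Olivieri, Scannapieco, Rotolo and Cristani model an agent's motivation by chains of alternative outcomes and a superiority relation, and defend this design by its low computational cost. We prove a converse. Consider an agent who reads a theory of beliefs and norms and chooses among feasible sets of outcomes, where subsets of feasible sets are feasible. Assume that her choices are path independent, keep polynomially many options open, and are computed by polynomial-size circuits. Under a non-uniform exponential hardness hypothesis for circuit satisfiability, she behaves exactly like a procedure that sets goals, retreats along chains of next-best alternatives, and reconsiders polynomially often. Under the same hypothesis, a tractable agent who maximises a separable linear order obeys a superiority relation with team defeat. This relation leaves each of the $n$ outcomes unranked against only $O(\log n)$ others. Each of the two conclusions is equivalent to the hypothesis.

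## 1 Introduction and motivation

The problem studied in this paper is why an agent with preferences, beliefs and norms should have goals at all.

Decision theory does not need them, since the agent could simply pick the best course of action that the world and the law allow. The usual reply, going back to Simon (1955) and Bratman (1987), is that real agents have limited resources. Goals and intentions are said to make deliberation affordable.

Governatori et al. (2016) give this reply a logical form. Their agent has *outcome chains* $b_1\odot\cdots\odot b_k$, where each element is the fallback for the previous one. Beliefs and norms filter the chains, and a *superiority relation* settles conflicts. The authors draw on rational choice theory to motivate the design, and recommend it for its efficiency.

An efficient design shows that goals suffice for affordable deliberation. It does not show that they are needed. Another agent might analyse the rules describing her environment, balance many considerations at once, and be just as fast without anything resembling a goal. An argument that excludes such an agent should meet three requirements.

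**Desideratum 1: Goals must be derived.** The assumptions should concern only the consistency and cost of the agent's choices. We use one consistency axiom, Plott's path independence, which we call *coherence*. It allows sceptical agents, who leave some conflicts unresolved.

**Desideratum 2: Superiority must be derived.** Defeasible Logic settles conflicts by priority and does not add up weak reasons. This feature should also follow from limits on resources.

**Desideratum 3: The complexity assumption must be necessary.** If satisfiability were easy, every efficiently computable utility could be maximised. Some hardness assumption is therefore unavoidable, and we want the weakest one.

We meet these requirements for environments in which giving up an outcome never makes a feasible set infeasible. *Tractable* will mean computable by polynomial-size circuits, with polynomially many options kept open. The main result, Theorem 4, shows that the following statements are equivalent.

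- Circuit satisfiability needs exponential-size circuits, in the precise sense of Section 4.1.
- Every tractable coherent agent is reproduced by a fixed procedure of goals and fallback chains, with polynomially many reconsiderations. The procedure consults beliefs and norms only to ask whether an element of a chain is feasible.
- Every agent who maximises a separable linear order, and is tractable on negation-free theories, prefers each single outcome to all outcomes ranked more than $O(\log n)$ places below it, taken together.

Under the hardness hypothesis we also determine exactly which additive utilities without ties can be maximised tractably.

## 2 The intuition behind the results

Nora has a free day. She would like a hike ($h$), a museum visit ($m$) and a concert ($c$), which she values at 4, 3 and 2. Her beliefs imply that the hike excludes both other activities.

She first adopts the goal of doing everything. When a plan fails, she drops the part she would miss least. This produces the chain
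$$\{h,m,c\}\odot\{h,m\}\odot\{h\}.$$
Its first feasible element is $\{h\}$. She remembers the failures and reconsiders. The best plan not yet ruled out starts a second chain, $\{h,c\}\odot\{h\}$. Her third goal is $\{m,c\}$, which is feasible and becomes her intention.

**Unmet goals.** The minimal sets that Nora would have preferred to $\{m,c\}$ are $\{h,m\}$ and $\{h,c\}$. We call these her *unmet goals*. Each failed chain passed through one of them, although she did not yet know what she would choose. This holds for every coherent agent. An agent with few unmet goals therefore reconsiders only a few times.

**Why there are few.** Suppose an agent has very many unmet goals. None contains another, so a theory can permit any selection of them. We can let them stand for truth assignments and permit exactly those satisfying a given circuit. The agent then changes her choice precisely when the circuit is satisfiable.

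**Why superiority appears.** Nora lets two lesser outcomes outweigh a greater one. If such trade-offs reach far down her ranking, many sets of outcomes are nearly tied. Truth assignments can again be encoded among these sets, this time with negation-free rules.

## 3 Logic

There are $n$ *outcomes*. A *bundle* is a set of outcomes. We write $X+o$ and $X-o$ for adding and removing an outcome. For a family $B$ of bundles, ${\downarrow}B$ is the family of all subsets of its members, and ${\downarrow}X$ abbreviates ${\downarrow}\{X\}$.

**Definition 1 (Environment).** An *environment* is a nonempty family of bundles closed under subsets. Its members are *feasible*.

Beliefs and norms thus act as filters that rule out combinations of outcomes. We describe environments in a small fragment of the language of Governatori et al.

**Definition 2 (Theory).** A *theory* consists of:

1. a belief rule $\Rightarrow\neg o$ for each outcome $o$;
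2. an acyclic set of belief rules $a_1,\dots,a_k\Rightarrow q$, where $q$ is an auxiliary atom and each $a_i$ is an outcome, a negated outcome or an auxiliary atom;
3. an obligation rule $\Rightarrow_{\mathsf O}\neg v$, for a distinguished auxiliary atom $v$.

A bundle $X$ is feasible if $v$ is not derived when $X$ is taken as the set of facts. The theory is *admissible* if its feasible bundles form an environment. It is *positive* if no rule body contains a negated outcome.

A fact $o$ overrides the rule $\Rightarrow\neg o$, and there are no other conflicts between beliefs. A theory is therefore a Boolean circuit computing $v$ from $X$, and feasibility can be tested in linear time. Conversely, De Morgan's laws turn any circuit into a theory of proportional size. Positive theories correspond to monotone circuits, and are admissible whenever $\emptyset$ is feasible.

A *list theory* specifies an environment either by a list of forbidden bundles or as ${\downarrow}B$ for a list $B$. Both kinds can be written as positive theories of size polynomial in $n$ and the length of the list.

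**Definition 3 (Agent).** An *agent* $\mathsf A$ assigns to each environment $G$, for each $n$, an environment $\mathsf A(G)\subseteq G$. The maximal members of $\mathsf A(G)$ form her set $L(G)$ of *live options*. She is *decisive* if there is always exactly one.

A sceptical agent can be understood as intending the outcomes common to her live options.

**Definition 4 (Coherence).** An agent is *coherent* if, for all environments $G,H$,
$$\mathsf A(G\cup H)=\mathsf A(\mathsf A(G)\cup H).$$

This is path independence (Plott 1973): options already rejected can be forgotten. It holds, for example, when the live options are the undominated feasible bundles in a partial order extending inclusion.

**Definition 5 (Unmet goals and width).** For a coherent agent and an environment $G$, let
$$G^*=\{X:\mathsf A(G\cup{\downarrow}X)=\mathsf A(G)\}.$$
The set $\Gamma(G)$ of *unmet goals* consists of the minimal bundles outside $G^*$. The agent's *width* is $w(n)=\max_G|\Gamma(G)|$.

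If she maximises a linear order extending inclusion, her unmet goals are the minimal bundles better than her choice.

**Proposition 1.** *Let $\mathsf A$ be coherent.*

1. *If $\mathsf A(G)\subseteq H\subseteq G$, then $\mathsf A(H)=\mathsf A(G)$.*
2. *$G^*$ is an environment containing $G$. For every environment $H$,*
$$H\subseteq G^*\iff \mathsf A(G\cup H)=\mathsf A(G)\iff \mathsf A(H)\subseteq G^*.$$

*Conversely, a decisive agent satisfying part 1 is coherent.*

To read part 1, let $G$ be what the beliefs allow and $H$ what the beliefs and norms allow together. For a decisive agent, coherence then says only this: if her intentions already comply with the norms, they are also her social intentions.

**Definition 6 (Modular and additive agents).** An agent is *modular* if she chooses the best feasible bundle in a strict linear order $\prec$ such that $\emptyset\prec\{o\}$ for all $o$, and
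$$X\prec Y\iff X\cup Z\prec Y\cup Z\qquad\text{whenever }Z\cap(X\cup Y)=\emptyset.$$
She is *additive* if $\prec$ compares sums of positive integer weights, where the weights have polynomially many bits and distinct bundles have distinct sums.

The displayed separability condition is de Finetti's axiom. It is strictly weaker than representability by weights (Kraft, Pratt and Seidenberg 1959). A modular order extends inclusion, so modular agents are coherent.

**Definition 7 (Window and superiority).** Number a modular agent's outcomes so that $\{o_1\}\succ\cdots\succ\{o_n\}$. Her *window* $W(n)$ is the least $W\ge0$ such that
$$\{o_i\}\succ\{o_j:j>i+W\}\qquad\text{for every }i.$$
Her *superiority relation* puts $o_i>o_j$ when $j>i+W(n)$.

Each outcome is unranked against at most $2W(n)$ others. The relation satisfies the analogue for bundles of team defeat in Defeasible Logic (Antoniou et al. 2001).

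**Proposition 2 (Team defeat).** *For a modular agent, if $X\ne Y$ and every outcome of $Y\setminus X$ is inferior to some outcome of $X\setminus Y$, then $X\succ Y$.*

All proofs are in the appendices.

## 4 Algorithmic results

### 4.1 Notation

Logarithms are to base 2.

**Definition 8 (Tractability).** An agent is *tractable on a class of theories* if there is a polynomial $p$ such that:

1. she has at most $p(n)$ live options in every environment;
2. for all $n,s$, a circuit of size $p(n+s)$ computes $L(G)$ from any admissible theory of size at most $s$ in the class that describes $G$.

She is *tractable* if this holds for the class of all theories.

The circuit receives the full text of the theory and may analyse it in any way. Polynomial-time algorithms are a special case.

Let $\operatorname{sat}(m,s)$ be the least size of a circuit that decides satisfiability of circuits with $m$ inputs and at most $s$ gates.

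**Hypothesis EH.** For every $c$ there is $\delta>0$ such that, for all sufficiently large $m$, some $s\ge m$ satisfies
$$\operatorname{sat}(m,s)>2^{\delta m}s^c.$$

EH holds if 3-SAT on $m$ variables needs circuits of size $2^{\Omega(m)}$ for all large $m$. That is the non-uniform, almost-everywhere form of the Exponential Time Hypothesis.

### 4.2 The algorithm

The following procedure accesses the actual environment $G$ only through *tests* of the form "is $X$ feasible?". It invokes the agent's own choice only on list theories.

**Algorithm 1 (Deliberate).**

```
 1  K ← ∅
 2  loop                                       (one round)
 3      H ← {X : X contains no member of K}
 4      B ← L(H)                               (set goals)
 5      F ← infeasible members of B
 6      if F = ∅ then return B
 7      while F ≠ ∅ do
 8          K ← K ∪ F                          (record failures)
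 9          H ← (↓B) \ F
10          B ← L(H)                           (fall back)
11          F ← infeasible members of B
```

The environment on line 9 is generated by $B\setminus F$ and the bundles $X-o$ with $o\in X\in F$. For a decisive agent, each round follows one chain $X_0\odot\cdots\odot X_k$ down to its first feasible element. A sceptical agent follows several alternatives at once.

**Definition 9 (Goal-directed agent).** A coherent agent is *goal-directed* if her number of live options and the number of rounds of Deliberate are bounded by a polynomial in $n$, over all environments.

### 4.3 Computational results

The first theorem is unconditional. It shows that Deliberate is optimal among test-based procedures, up to a factor $O(nd)$.

**Theorem 3.** *Let a coherent agent have at most $d$ live options in every environment on $n$ outcomes.*

1. *Deliberate returns $L(G)$ within $|\Gamma(G)|+1$ rounds. Each round makes at most $(n+1)d$ tests.*
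2. *Every deterministic procedure that computes her live options using only tests needs at least $w(n)$ tests on some environment.*

*Hence a coherent agent with polynomially many live options is goal-directed if and only if her width is polynomially bounded.*

**Theorem 4 (Main theorem).** *The following are equivalent.*

1. *Hypothesis EH holds.*
2. *Every tractable coherent agent is goal-directed.*
3. *Every modular agent who is tractable on positive theories has window $O(\log n)$.*
4. *Every additive agent who is tractable on positive theories is goal-directed.*

**Corollary 5.** *Assume EH.*

1. *A coherent agent is tractable if and only if she is goal-directed and tractable on list theories. Her choice on a theory of size $s$ then requires $\operatorname{poly}(n)$ linear-time tests and an additional computation of size $\operatorname{poly}(n)$, independent of $s$.*
2. *For an additive agent, tractability, tractability on positive theories, and polynomial width are equivalent.*

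Thus, under EH, any polynomial dependence of a tractable coherent agent on the size of her theory can be made linear. She can also be moved to any other formalism for such environments, at the price of polynomially many feasibility tests.

Finally, we show that the logarithm is needed, and that agents must sometimes give up plans already found feasible. Call a deterministic test-based procedure *committed* if every bundle it finds feasible is contained in its final choice.

**Proposition 6.** *The following hold unconditionally.*

1. *Some tractable additive agent has window at least $\lfloor\log n\rfloor-2$.*
2. *For $n\ge2$, the additive agent with weights $3,2,4,8,\dots,2^{n-1}$ has width at most $2n$. Every committed procedure for her needs at least $2^n-3$ tests on some environment.*

## 5 Summary and related work

Under EH, tractable coherent choice can always be organised as the pursuit of goals with fallback chains. For modular agents, tractability also forces an almost total superiority relation. If EH fails, both conclusions fail, even for additive agents.

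These results support the two preference mechanisms of Governatori et al. (2016), but do not single out their proof conditions. In particular, our chains are generated during deliberation and need not come from a short list fixed in advance. All our environments are closed under subsets. Statement 2 of Theorem 4 assumes tractability on admissible theories with negated outcomes, whereas statements 3 and 4 need only positive theories.

The closest work in spirit is that of Camara (2022), who adds tractability to the expected utility axioms and derives forms of choice bracketing. We follow his method of treating tractability as an axiom. Our setting is choice under logical constraints, and statement 2 assumes no utility function. Wellman and Doyle (1991) define goals through preferences, and Selten (1998) postulates a procedure for adapting aspirations. Neither shows that efficient agents must admit such a description. Mandler, Manzini and Mariotti (2012) represent utility maximisation by short checklists, whose properties need not be computationally simple. Lehmann (2001) relates choice axioms like ours to nonmonotonic inference.

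The closest technical work is that of Impagliazzo et al. (2017) on the Black-Box Hypothesis of Barak et al. (2012). They obtain small satisfiability circuits from an efficiently decidable property that is highly sensitive at an easy function. The hashing step in Appendix C.1 follows their idea. Coherence lets us dispense with their structural assumption: Proposition 1 supplies the easy function, and Theorem 3 turns low sensitivity into an efficient algorithm. We make no claim about the Black-Box Hypothesis for arbitrary properties.

For particular selection rules, the contrast between tractable priority and intractable counting is well known. See Eiter and Gottlob (1992) and Nebel (1998) for belief revision, and de Haan (2018) for judgment aggregation. Theorem 4 and Corollary 5 cover all coherent selection rules with polynomially many live options.

Deliberate belongs to the family of implicit hitting set methods (Moreno-Centeno and Karp 2013). Its descent to minimal bundles recalls the learning of monotone formulas (Angluin 1988). Here the target family $\Gamma(G)$ depends on the unknown answer, and the bound on rounds comes from letting the agent's own fallback choices guide the descent. Appendix C.3 adapts the pseudo-complements of Berkowitz (1982).

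## Appendix A Proofs of the propositions in Section 3

**Proof of Proposition 1.** If $\mathsf A(G)\subseteq H\subseteq G$, then
$$\mathsf A(G)=\mathsf A(G\cup H)=\mathsf A(\mathsf A(G)\cup H)=\mathsf A(H).$$

For part 2, call $H$ *idle* if $\mathsf A(G\cup H)=\mathsf A(G)$. The environment $G$ is idle. By part 1, every subenvironment of an idle environment is idle. If $H$ and $H'$ are idle, so is their union, because
$$\mathsf A(G\cup H\cup H')=\mathsf A(\mathsf A(G\cup H)\cup H')=\mathsf A(\mathsf A(G)\cup H')=\mathsf A(G\cup H')=\mathsf A(G).$$
Thus $G^*$ is the largest idle environment, which gives the first equivalence. The second follows from $\mathsf A(G\cup H)=\mathsf A(G\cup\mathsf A(H))$.

For the converse, let $\mathsf A(G\cup H)={\downarrow}S$. Either $S\in H$, or $S\in G$ and part 1 gives $\mathsf A(G)={\downarrow}S$. In both cases ${\downarrow}S\subseteq\mathsf A(G)\cup H\subseteq G\cup H$. Part 1 now gives coherence. ∎

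**Proof of Proposition 2.** The assumptions imply $X\setminus Y\neq\emptyset$. Let $o_i$ be its best outcome. Every member of $Y\setminus X$ has index greater than $i+W(n)$. Therefore $Y\setminus X\prec\{o_i\}\preceq X\setminus Y$. Add $X\cap Y$ to both sides. ∎

## Appendix B Correctness and optimality of Deliberate

**Proof of Theorem 3.**

*Correctness.* All members of $K$ are infeasible, so $G\subseteq H$ on line 3. If the algorithm returns, then $\mathsf A(H)\subseteq G\subseteq H$. Proposition 1(1) gives $B=L(G)$.

*Length of a round.* Write $H_i,B_i,F_i$ for the successive values in a round, starting with $i=0$. Each $H_{i+1}$ is an environment, since it is obtained from ${\downarrow}B_i$ by deleting nonempty maximal members. Also $H_{i+1}\subseteq H_i$.

A member of $F_{i+1}$ cannot lie below a feasible member of $B_i$. It is therefore a proper subset of a member of $F_i$. Hence the members of $F_i$ have size between $1$ and $n-i$, and $F_k=\emptyset$ for some $k\le n$. The round makes at most $(n+1)d$ tests.

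*Number of rounds.* Consider a round that does not return. We have $H_0\not\subseteq G^*$. Otherwise
$$\mathsf A(H_0)=\mathsf A(G\cup H_0)=\mathsf A(G)\subseteq G,$$
and $F_0$ would be empty. At the end of the round, $\mathsf A(H_k)\subseteq G\subseteq G^*$, so $H_k\subseteq G^*$ by Proposition 1(2).

Choose $i$ with $H_i\not\subseteq G^*$ and $H_{i+1}\subseteq G^*$. By Proposition 1(2), some $X\in B_i$ lies outside $G^*$. In particular, $X\in F_i$. Since $B_i$ is an antichain, every proper subset of $X$ belongs to $H_{i+1}$, and hence to $G^*$. Thus $X\in\Gamma(G)$.

The bundle $X$ enters $K$ during this round. It was not there before, because $X\in H_0$. So at most $|\Gamma(G)|$ rounds fail to return.

*Lower bound.* Choose $G$ with $|\Gamma(G)|=w(n)$, and run any correct procedure on $G^*$. Suppose it does not test some $X\in\Gamma(G)$. Then it receives the same answers on the environment $G^*\cup\{X\}$. But Proposition 1(2) gives
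$$\mathsf A(G^*)=\mathsf A(G)\ne\mathsf A(G^*\cup\{X\}),$$
a contradiction.

The final assertion follows from part 1 and from part 2 applied to Deliberate. ∎

## Appendix C Proofs of the computational results

We use the following criterion.

**Lemma 7.** *Suppose there is a constant $c$ with this property. For every integer $r\ge2$ there are infinitely many $n$ such that, with $m=r\lceil\log n\rceil$,*
$$\operatorname{sat}(m,s)\le(ns)^c\quad\text{for all }s\ge m.$$
*Then EH fails.*

**Proof.** We have $n^c\le2^{cm/r}$. Given $\delta>0$, take $r\ge c/\delta$. Then infinitely many $m$ satisfy $\operatorname{sat}(m,s)\le2^{\delta m}s^c$ for all $s\ge m$. ∎

### C.1 Theorem 4: statement 1 implies statement 2

Suppose a tractable coherent agent is not goal-directed. By Theorem 3, her width is not polynomially bounded. Fix $r$ and put $m=r\lceil\log n\rceil$. For infinitely many $n$ there is an environment $G$ with $|\Gamma(G)|>4^m$. Fix such $n$ and $G$, and identify bundles with vectors in $\mathbb F_2^n$.

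*Recognising unmet goals.* The environment $G$ may have no short theory. However, coherence gives
$$X\in G^*\iff\mathsf A\bigl({\downarrow}(L(G)\cup\{X\})\bigr)={\downarrow}L(G).$$
The list $L(G)$ has polynomial length. Hard-wiring it and calling the agent gives a polynomial-size circuit for membership in $G^*$. Applying this circuit to $X$ and to every $X-o$, for $o\in X$, decides membership in $\Gamma(G)$.

*Encoding assignments.* Choose an affine map $h:\mathbb F_2^n\to\mathbb F_2^m$ uniformly at random. Its values at distinct points are uniform and pairwise independent. For fixed $y$, the number of unmet goals mapped to $y$ has mean $\mu=|\Gamma(G)|/2^m>2^m$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/\mu<2^{-m}$. By the union bound, some $h$ maps $\Gamma(G)$ onto $\mathbb F_2^m$. Hard-wire this map.

*The reduction.* Given a circuit $\varphi$ with $m$ inputs and at most $s$ gates, define
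$$G_\varphi=G^*\cup\{X\in\Gamma(G):\varphi(h(X))=1\}.\tag{C1}$$
This is an environment, because all proper subsets of an unmet goal lie in $G^*$. It has a theory of size $\operatorname{poly}(n)+O(s)$, which a circuit of size $\operatorname{poly}(n+s)$ produces from $\varphi$. By Proposition 1(2) and the choice of $h$,
$$L(G_\varphi)=L(G)\iff G_\varphi\subseteq G^*\iff\varphi\text{ is unsatisfiable}.$$

One further call to the agent therefore decides satisfiability. All the polynomials involved depend only on the agent, and not on $r$. Lemma 7 refutes EH. ∎

### C.2 Theorem 4: statement 1 implies statement 3

Suppose a modular agent is tractable on positive theories and her window is not $O(\log n)$. Fix $r\ge2$, and put $\ell=\lceil\log n\rceil$ and $b=3\ell$. Infinitely many $n$ satisfy $W(n)>r(b+1)$. Take such an $n$, sufficiently large in terms of $r$.

For some $i$, the bundle $T=\{o_j:j>i+r(b+1)\}$ is better than $\{o_i\}$. Call the $r(b+1)$ outcomes immediately after $o_i$ *middle outcomes*. For every middle outcome $a$ and every $t\in T$,
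$$\{t\}\prec\{a\}\prec T.$$
Split the middle outcomes into blocks $A_1,\dots,A_r$ of size $b$ and a set $Z=\{z_1,\dots,z_r\}$.

**Step 1: each block contains many nearly tied bundles.** Fix a block $A_k$ and a chain
$$\emptyset=P_0\subset P_1\subset\cdots\subset P_b=A_k$$
that adds one outcome at a time. For $S\subseteq A_k$, let $j$ be least with $S\preceq P_j$. Then $P_j\prec S\cup T$. This is immediate for $j=0$. For $j>0$, modularity gives
$$P_j\prec P_{j-1}\cup T\prec S\cup T.$$

Add the members of $T$ to $S$ in a fixed order. There is an initial part $T'$, followed by an outcome $t$, such that
$$S\cup T'\preceq P_j\prec(S\cup T')+t.$$
Group the subsets $S$ by the triple $(j,t,|S|)$. Some group has at least $2^b/((b+1)^2n)$ members. For any $S,S'$ in that group, cancelling $T'$ gives $S'\prec S+t$. It follows that
$$S'\prec S+z\quad\text{for every middle outcome }z\notin A_k,\tag{C2}$$
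$$S'-a\prec S\quad\text{for every }a\in S'.\tag{C3}$$
For (C2), use $\{t\}\prec\{z\}$. For (C3), use $(S'-a)+t\prec S'\prec S+t$ and cancel $t$.

Select members of the group greedily at pairwise Hamming distance at least $2r$. Each selection excludes at most $(b+1)^{2r}$ sets. For large $n$ we obtain at least
$$\frac{2^b}{(b+1)^{2r+2}\,n}\ge2^\ell$$
sets. Index $2^\ell$ of them as $S_k(y)$, for $y\in\{0,1\}^\ell$. They have equal size, so
$$|S_k(y)\setminus S_k(y')|\ge r\qquad(y\ne y').\tag{C4}$$

**Step 2: a positive theory.** Let $\varphi$ have $r\ell$ inputs and at most $s$ gates. We use three properties of a bundle $X$.

- $X$ is *tidy* if $X\subseteq S_1(y_1)\cup\cdots\cup S_r(y_r)\cup Z$ for some $y_1,\dots,y_r$.
- $X$ *names* $y$ in block $k$ if $|S_k(y)\setminus X|<r$.
- $X$ is *complete* if it meets $Z$ and names a word in every block.

By (C4), a tidy bundle names at most one word in each block. Declare $X$ infeasible if it is not tidy, or if it is tidy and complete and the named words falsify $\varphi$.

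We construct a monotone circuit for infeasibility. A bundle is untidy if it contains a non-middle outcome, or if its part in some block $k$ lies in no $S_k(y)$. For each block, the latter condition is a monotone function of $b$ variables. So is each condition "$X$ names $y$ in block $k$". Each of these $r(2^\ell+1)$ functions has a monotone circuit of size $O(b2^b)$.

For each input bit of $\varphi$, form two signals. One says that some word named in the relevant block has that bit equal to 1, and the other says the same for 0. Both are disjunctions of naming conditions. On tidy complete bundles they give the bit and its negation. Push the negations of $\neg\varphi$ to its inputs and substitute these signals, obtaining a monotone circuit $\psi$. Then
$$v=\text{untidy}\ \vee\ (\text{complete}\wedge\psi)$$
computes infeasibility.

The empty bundle is feasible. We therefore have an admissible positive theory of size $O(rn^4\log n+s)$, which is at most $n^5+O(s)$ for large $n$.

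**Step 3: the agent's choice is complete if and only if $\varphi$ is satisfiable.** A feasible complete bundle names a satisfying assignment.

Conversely, suppose $(y_1,\dots,y_r)$ satisfies $\varphi$. Put $S_k=S_k(y_k)$. The bundle
$$Y=S_1\cup\cdots\cup S_r\cup Z$$
is feasible. We show that it beats every feasible incomplete bundle $X$. Since $X$ is tidy, $X\subseteq S'_1\cup\cdots\cup S'_r\cup Z$ for some selected sets $S'_k\subseteq A_k$.

If $X$ misses $Z$, then (C2) and modularity give
$$X\preceq\bigcup_kS'_k\prec\bigcup_k(S_k+z_k)=Y.$$

Otherwise $X$ names no word in some block, say block 1. It then omits distinct outcomes $d_1,\dots,d_r$ of $S'_1$. Apply (C2) in each block $k\ge2$ with $z=d_k$, and then (C3) in block 1:
$$
\begin{aligned}
X&\preceq(S'_1\setminus\{d_1,\dots,d_r\})\cup S'_2\cup\cdots\cup S'_r\cup Z\\
&\prec(S'_1-d_1)\cup S_2\cup\cdots\cup S_r\cup Z\\
&\prec Y.
\end{aligned}
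$$

Hence the best feasible bundle is complete. Constructing the theory, calling the agent and checking completeness takes a circuit of size $(ns)^c$, with $c$ independent of $r$. Lemma 7 refutes EH. ∎

### C.3 Theorem 4: statement 1 implies statement 4

The argument of C.1 calls the agent only on list theories and on $G_\varphi$. It suffices to describe the environment (C1) by a small positive theory when the agent is additive.

Let $f(X)=1$ exactly when $X\notin G^*$, that is, when $X$ weighs more than the agent's choice in $G$. Beimel and Weinreb (2006) proved that every threshold function with nonnegative weights on $n$ variables has a monotone circuit of size polynomial in $n$. Thus $f$ has one.

Let $x_o$ indicate whether $o\in X$, and put $\bar x_o=f(X-o)$. This is a monotone function of $X$. If $X$ is an unmet goal, then $\bar x_o=\neg x_o$ for every $o$.

Push the negations of $\neg\varphi(h(X))$ to the inputs and replace each $\neg x_o$ by $\bar x_o$. Call the resulting monotone circuit $\psi$, and set
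$$v=\bigvee_o(x_o\wedge\bar x_o)\ \vee\ (f(X)\wedge\psi).$$
There are three cases.

- If $X\in G^*$, then $f(X)$ and all $\bar x_o$ vanish, so $v=0$.
- If $X\notin G^*$ and $X\notin\Gamma(G)$, the first disjunction gives $v=1$.
- If $X\in\Gamma(G)$, then $v=\neg\varphi(h(X))$.

This positive theory describes $G_\varphi$ and has size $\operatorname{poly}(n)+O(s)$. ∎

### C.4 Theorem 4: if EH fails, statements 2, 3 and 4 fail

For $0\le m\le n$, define an additive order $\prec_{n,m}$. Give $o_i$ weight $2^{n-i}$, plus $2^n$ if $i\le m$. This order first counts the outcomes among $o_1,\dots,o_m$, and then breaks ties lexicographically.

Let $m\ge4$. Since $\{o_1\}\prec_{n,m}\{o_{m-1},o_m\}$, the window is at least $m-2$. Now consider the environment of bundles containing fewer than $\lfloor m/2\rfloor$ of the first $m$ outcomes. Its unmet goals are the $\lfloor m/2\rfloor$-subsets of those outcomes. The width is therefore at least $2^m/(m+1)$.

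Given a theory of size $s$, the best feasible bundle can be found as follows.

1. Find the largest $k$ for which a $k$-subset of the first $m$ outcomes is feasible.
2. Find the lexicographically best such subset, one outcome at a time.
3. Add each remaining outcome, in order, whenever the result stays feasible.

Closure under subsets makes this correct. The first two steps use $O(m)$ satisfiability questions about circuits with $m$ inputs and size $\operatorname{poly}(n+s)$.

Suppose EH fails, with constant $c$. For each $j\ge1$ there are arbitrarily large $m_j$ such that
$$\operatorname{sat}(m_j,s)\le2^{m_j/j}s^c\qquad\text{for all }s\ge m_j.$$
Choose $m_j\ge4$ so that the numbers $n_j=\lceil2^{m_j/j}\rceil$ increase strictly and satisfy $n_j\ge m_j$. Let the agent use $\prec_{n_j,m_j}$ when $n=n_j$, and $\prec_{n,0}$ for all other $n$.

Since $2^{m_j/j}\le n_j$, each satisfiability question has a circuit of size bounded by a fixed polynomial in $n+s$. The agent is therefore tractable. At $n=n_j$, her window is at least $j\log(n_j-1)-2$, and her width is at least $(n_j-1)^j/(n_j+1)$.

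Her window is thus not $O(\log n)$, and by Theorem 3 she is not goal-directed. She is additive, and hence modular and coherent. This completes the proof of Theorem 4. ∎

### C.5 Proof of Corollary 5

*Part 1.* Necessity follows from Theorem 4. For sufficiency, run Deliberate. It makes polynomially many tests and polynomially many calls on list theories of size $\operatorname{poly}(n)$.

*Part 2.* By Theorems 3 and 4, it remains to show that polynomial width implies tractability. Let $u(X)$ be the weight of $X$. For an integer $\theta\ge1$, the minimal bundles of weight at least $\theta$ are the unmet goals of the environment $\{X:u(X)<\theta\}$. There are at most $w(n)$ of them.

They can be listed by standard backtracking over the outcomes in decreasing order of weight. Keep a partial choice $P\subseteq\{o_1,\dots,o_i\}$ only if
$$u(P)<\theta\le u(P)+u(\{o_{i+1},\dots,o_n\}).$$
Output $P+o_{i+1}$ if it reaches $\theta$. The outputs are exactly the minimal bundles, because the last outcome added is the lightest. Every retained choice extends to an output, so at most $nw(n)$ choices are retained.

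Testing the listed bundles decides whether some feasible bundle has weight at least $\theta$. Binary search on $\theta$ then finds the optimum in polynomial time. ∎

### C.6 Proof of Proposition 6

*Part 1.* Use the order $\prec_{n,m}$ of C.4 with $m=\lfloor\log n\rfloor$, and answer the satisfiability questions by exhaustive search.

*Part 2.* The weights $2,4,\dots,2^{n-1}$ give a lexicographic order. A minimal bundle above a given bundle is determined by the first position at which the two differ. Hence any threshold has at most $n$ minimal bundles above it. Treating bundles with and without the outcome of weight 3 separately bounds the width by $2n$.

Run a correct committed procedure on the environment $\{\emptyset\}$. Let $R$ consist of the bundles that contain no bundle already found infeasible. Initially $R$ contains every bundle. At termination $R=\{\emptyset\}$, since the environment $R$ is consistent with all the answers. Only a test of a nonempty $X\in R$ can change $R$.

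Consider such a test, and let $Y\in R$ be heavier than $X$. The environment ${\downarrow}X\cup{\downarrow}Y$ agrees with all earlier answers. In that environment the procedure would find $X$ feasible and would have to return $Y$. Commitment gives $X\subseteq Y$.

The test therefore removes exactly the members of $R$ that weigh at least as much as $X$. By induction, $R$ is always an initial segment of the order by weight.

Every integer from $2$ to $2^n-1$ is the weight of a bundle. Suppose $2\le u(X)\le2^n-2$. The bundle of weight $u(X)+1$ cannot contain $X$, because no outcome has weight 1. It is therefore outside $R$, and the test removes only $X$.

A bundle with weight in $[2,2^n-2]$ can be removed only by testing a nonempty subset of it, whose weight lies in the same interval. Each of these $2^n-3$ bundles thus requires its own test. ∎
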